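# Momentum with $b$-bit States: The Exact Rate–Distortion Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit optimizers decompress their momentum, add a gradient, and compress the result again at every step. Their bitwidth has fallen from 8 to 4 and below, but the best accuracy that $b$ bits per parameter allow has been unknown. In this work, we determine it. For momentum coefficient $\beta$ and Gaussian gradient noise, the optimal relative squared error is exactly
$$\frac{1}{\beta^2+(1-\beta^2)4^b}$$
for every $b$ above an explicit threshold, which is about $1.93$ at $\beta=0.9$. The lower bound covers every way of maintaining the state, in every dimension. A matching code achieves this error in high dimension on arbitrary gradient sequences. We further identify a phase transition: at lower bitwidths the formula fails, because dropping coordinates is better than losing precision. Our threshold locates this transition to within $o(1)$ bits as $\beta\to1$. Below it, we determine the required bitwidth to within one bit.

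## 1 Introduction

Stateful optimizers keep a moving average of the gradient for every parameter, and this state takes up much of the memory used in training. Dettmers et al. [2] store it in 8 bits. Li, Chen and Zhu [1] reach 4 bits by adapting the quantizer to outliers, and later work goes lower [3].

Each advance comes from a better numerical format, which raises the question of how much any format can achieve. Existing analyses [1, 4, 5] fix a rounding rule or an error model. They do not limit vector quantizers, learned codebooks, sparse or low-rank states, or methods yet to be designed.

Classical rate–distortion theory does not answer the question either. It shows that one compression of a Gaussian vector costs relative error $4^{-b}$. Momentum is compressed indefinitely, and the input to each compression depends on all earlier codebooks. A method could exploit this by shaping today's state to be easy to compress tomorrow.

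In this work, we show that such strategies gain nothing above a critical bitwidth, and that they do gain below it. Write $\varepsilon=1-\beta^2$.

- **An exact limit.** For $b\ge b_0(\beta)$, the optimal relative error under Gaussian noise is $1/(\beta^2+\varepsilon4^b)$ (Theorems 1 and 2). The threshold does not depend on the dimension or the length of training.
- **Outliers.** When noise levels differ across coordinates, we obtain the optimal bit allocation, provided each coordinate receives at least $b_0$ bits (Theorem 3).
- **A phase transition.** The formula fails below a bitwidth $b_c$, and $b_0-b_c\to0$ as $\beta\to1$. With $n=1/\varepsilon$, a fixed relative error $\delta$ takes $\frac{1-\delta}{2}\log_2(n\ln n)+O(1)$ bits per parameter (Theorem 4).

The main tool is a new entropy inequality. On average over time, the quantizer's input is no further from Gaussian than its rounding error is.

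## 2 Preliminaries

### 2.1 A Framework for Momentum with $b$-bit States

The full-precision momentum of gradients $g_t\in\mathbb R^d$ is
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad m_0=0,\quad 0<\beta<1 .$$
A *$b$-bit code* keeps a state $\bar s_t$ in a set of at most $2^{bd}$ elements. Starting from a fixed $\bar s_0$, it computes
$$\bar s_t=\mathrm{compress}_t(\bar s_{t-1},g_t,\omega),\qquad \hat m_t=\mathrm{decompress}_t(\bar s_t,\omega).$$
Both maps are arbitrary measurable functions, and the random seed $\omega$ is free. Quantization scales and error buffers count toward the budget. This includes every compression of the first moment in the framework of [1, Alg. 1].

Our lower bounds use the following model.

**Assumption (Gaussian noise).** $g_t=\theta_t+\zeta_t$, where the $\zeta_t\sim N(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2))$ are i.i.d. and independent of $\omega$ and of the whole signal $(\theta_t)$. The signal is otherwise arbitrary, and all $\sigma_i>0$.

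The noise contributes stationary variance $V_i=\sigma_i^2(1-\beta)/(1+\beta)$ to coordinate $i$ of the momentum. The *relative errors* over $T$ steps are
$$\delta_i(T)=\frac1{TV_i}\sum_{t=1}^T\mathbb E(m_{t,i}-\hat m_{t,i})^2,\qquad \delta(T)=\frac1d\sum_i\delta_i(T).$$
For equal variances and zero signal, let $D^*(b)$ be the infimum of $\limsup_T\delta(T)$ over all dimensions and all $b$-bit codes. Let $b^*(\delta)=\inf\{b:D^*(b)\le\delta\}$.

### 2.2 The Formula and the Threshold

Throughout,
$$\varepsilon=1-\beta^2,\quad \alpha=\ln\frac1{\beta^2},\quad \Lambda=\ln\frac1\varepsilon,\quad \psi(z)=z-\ln(1+z),\quad D(b)=\frac1{\beta^2+\varepsilon4^b}.$$
Let $z_0$ be the smallest $z\ge2$ with $\psi(z)\ge\Lambda$, and set
$$b_0=\max\Big\{0,\ \tfrac12\log_2\frac{z_0}{\alpha}\Big\}.$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\gamma$ for the standard Gaussian measure. Entropies and divergences are in nats.

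## 3 Compressing Momentum

We first give a code that achieves $D(b)$. It applies the classical spherical quantizer [11, 12] at every step.

Let $M=\lfloor2^{bd}/(d^2+1)\rfloor$. For independent uniform unit vectors $c_1,\dots,c_M$, let $\kappa=\mathbb E\max_j\langle c_j,e_1\rangle$.

> **Algorithm 1: Spherical recompression.** Set $\hat m_0=0$. For $t=1,2,\dots$:
> 1. Compute $y_t=\beta\hat m_{t-1}+(1-\beta)g_t$.
> 2. Draw a fresh codebook $c_1,\dots,c_M$ from $\omega$. Choose $j$ to maximize $\langle c_j,y_t\rangle$.
> 3. Round $\min\{|y_t|,d\}$ down to a multiple $r$ of $1/d$.
> 4. Store $(j,r)$, which decompresses to $\hat m_t=\kappa rc_j$.

**Theorem 1.** *Fix $b>0$. Let the gradients be any random sequence scaled so that $\mathbb E|g_t|^4\le1$, where $g_t$ may depend on the codebooks of earlier steps. For every $T$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E|m_t-\hat m_t|^2\le\big(D(b)+o(1)\big)\frac1T\sum_{t=1}^T\mathbb E|m_t|^2+\frac4{\varepsilon d}.$$
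*The $o(1)$ term tends to zero as $d\to\infty$ and does not depend on $T$ or the gradients.*

This quantizer shrinks its input by a factor of about $1-4^{-b}$ in expectation. It therefore lies outside the unbiased class analyzed in [1].

## 4 Limits of Compression

### 4.1 The Non-Gaussian Input Problem

Suppose an adversary could read the state. It could cancel $\beta\hat m_{t-1}$ and hand the quantizer a fresh Gaussian vector at each step, and Shannon's bound would then apply step by step.

Gradient noise cannot do this. With i.i.d. noise, the quantizer's input is a mixture of narrow Gaussians centered on the previous codebook. Such a mixture can be far more compressible than a Gaussian of the same variance. Cuff, Su and El Gamal [6] showed that this effect matters even with two encoders.

However, a code must pay for this structure. The rate of one step equals a term determined by second moments, plus the divergence of the rounding error from a Gaussian, minus the divergence of the input from a Gaussian. Fresh noise keeps erasing the structure of the input, and only non-Gaussian rounding can rebuild it. Lemma 3 shows that, for $b\ge b_0$, rebuilding costs at least as much as it saves.

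**Theorem 2 (Main result).** *Assume Gaussian noise with equal variances, and let $b\ge b_0$. Every $b$-bit code, for every $d$ and $T$, satisfies*
$$\delta(T)\ge D(b)-\frac1{\varepsilon T}.$$
*Consequently,*
$$D^*(b)=\frac1{\beta^2+(1-\beta^2)4^b}\qquad\text{for all }b\ge b_0 .$$

Together with Theorem 1, this shows that i.i.d. Gaussian noise is a worst-case gradient sequence at these bitwidths.

### 4.2 Outliers

Li et al. [1] observe that some rows and columns of the moments are much larger than others. We model this by unequal variances, which the code may know in advance.

**Theorem 3.** *Assume Gaussian noise. Suppose that $b_1,\dots,b_d\ge b_0$ have average $b$, and that $\sigma_i^2D(b_i)\big(1-\beta^2D(b_i)\big)$ is the same for all $i$. Then every $b$-bit code satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E|m_t-\hat m_t|^2\ge\sum_iV_i\Big(D(b_i)-\frac1{\varepsilon T}\Big).$$

For zero signal and large groups of coordinates with equal variance, running Algorithm 1 on each group attains this bound asymptotically. At high bitwidth, doubling a coordinate's standard deviation earns it about one extra bit.

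### 4.3 Dropping Coordinates

A code can also keep a fraction $b/b'$ of the coordinates at $b'$ bits and output zero on the rest. Theorem 1 then gives
$$D^*(b)\le1-\frac b{b'}\big(1-D(b')\big)\qquad(0\le b\le b').\tag{1}$$
For $\beta^2>1/2$, let $b_c$ be the maximizer of $(1-D(b))/b$.

**Theorem 4.** *Let $\beta^2>1/2$.*

*(a) $D^*(b)<D(b)$ for $0<b<b_c$. Moreover, $b_0-b_c=O(1/\Lambda)$ as $\beta\to1$.*

*(b) For every $\delta\in[D(b_0),1]$,*
$$b_0\frac{1-\delta}{1-D(b_0)}-1\ \le\ b^*(\delta)\ \le\ b_0\frac{1-\delta}{1-D(b_0)}.$$
*In particular, $b^*(\delta)=\frac{1-\delta}2\log_2(n\ln n)+O(1)$ uniformly in this range as $n=1/\varepsilon\to\infty$.*

## 5 Numerical Consequences

Table 1 evaluates the formulas. The bitwidth $4.25$ corresponds to 4-bit entries with one 32-bit scale for every 128 entries, the block size used in [1].

**Table 1.** Thresholds and optimal relative errors. A dash marks a bitwidth below $b_0$.

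| $\beta$ | $b_c$ | $b_0$ | $D^*(2)$ | $D^*(4.25)$ | $D^*(8)$ |
|---|---|---|---|---|---|
| 0.9 | 1.54 | 1.93 | 26.0% | 1.44% | 0.008% |
| 0.95 | 2.33 | 2.63 | – | 2.76% | 0.016% |
| 0.99 | 3.90 | 4.09 | – | 12.2% | 0.077% |
| 0.999 | 5.91 | 6.02 | – | – | 0.76% |

At the usual $\beta=0.9$, the limit is exact at every bitwidth from 2 upward. At $4.25$ bits it is about five times the error of a single compression. In each row, the transition is located to within $0.4$ bits.

## 6 Related Work

**Low-bit optimizers.** Xu et al. [3] and Topollai and Choromanska [5] study how rounding disrupts moving averages. Tang, Li and Zou [4] prove convergence under floating-point error when the mantissa length grows logarithmically with the horizon. Nguyen and Nguyen [16] keep momentum only in a subspace. Theorem 4 identifies a regime in which this choice beats uniform recompression in tracking error.

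**Cascade source coding.** The closest work concerns sums computed along a network. Cuff, Su and El Gamal [6] compare forwarding with recompression for two encoders. Yang, Grover and Kar [7] treat trees, with upper and lower rate bounds that differ by $O(\sqrt{\text{distortion}})$. We borrow their use of successive conditional means and their bound on the rate by the mutual information between those means. Their estimate of the input entropy loses a term proportional to the accumulated error in units of one input's variance. For momentum, that term has order $\delta/\varepsilon$. Lemma 3 replaces this estimate.

**Memory and communication.** Braverman, Garg and Woodruff [8] prove logarithmic memory lower bounds for the coin problem. Wu, Wang and Deng [9] study working memory in streaming mean estimation. Sequential rate–distortion theory [10] gives the much smaller error $\varepsilon/(4^b-\beta^2)$ for our source, because its decoder remembers all earlier messages.

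**Stochastic methods for entropy.** We use the martingale form of Föllmer's entropy representation [13–15], together with Lindeberg's idea of gradually replacing a random variable by a Gaussian. To our knowledge, the inequalities in Lemmas 2 and 3 are new.

## 7 Conclusions, Limitations, and Broader Impact

We determined the exact accuracy of $b$-bit momentum above an asymptotically sharp threshold, and the required bitwidth to within one bit below it.

**Limitations.** We do not determine $D^*(b)$ exactly for $0<b<b_0$. We conjecture that it is the lower convex envelope of $D$. The results concern tracking error of the first moment, and do not bound training loss. The lower bounds assume that the code cannot use the weights as extra memory and that the signal does not depend on the noise. Algorithm 1 takes exponential time.

**Broader Impact.** The formula gives format designers an absolute benchmark. It applies under the same model to other exponentially decaying accumulators, such as recurrent states with scalar decay.

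## Appendix A: Theoretical Analysis

### A.1 Proof of Theorem 1

There are at most $M(d^2+1)\le2^{bd}$ states. Condition on everything before the codebook of step $t$ is drawn. If $y_t\neq0$, rotation invariance shows that the chosen codeword has mean $\kappa y_t/|y_t|$. Since $r\le|y_t|$ and $0\le\kappa\le1$, the conditional error is
$$|m_t|^2-2\kappa^2r\frac{\langle m_t,y_t\rangle}{|y_t|}+\kappa^2r^2\le(1-\kappa^2)|m_t|^2+\kappa^2|m_t-y_t|^2+2(|y_t|-r)|m_t| .$$
The right side also bounds the error when $y_t=0$.

We have $m_t-y_t=\beta(m_{t-1}-\hat m_{t-1})$ and $\mathbb E|m_t|^2\le1$. Because $|\hat m_{t-1}|\le d$,
$$|y_t|-r\le\frac1d+(|g_t|-d)_+\le\frac{1+|g_t|^2}d .$$
By Cauchy–Schwarz, $\Delta_t=\mathbb E|m_t-\hat m_t|^2$ satisfies
$$\Delta_t\le(1-\kappa^2)\mathbb E|m_t|^2+\kappa^2\beta^2\Delta_{t-1}+4/d .$$
Summing over $t$ gives the theorem with coefficient $(1-\kappa^2)/(1-\kappa^2\beta^2)$.

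This coefficient decreases in $\kappa^2$ and equals $D(b)$ at $\kappa^2=1-4^{-b}$. For fixed $a\in(0,1)$, the spherical cap $\{\langle c,e_1\rangle\ge a\}$ has measure $(1-a^2)^{d/2+o(d)}$. If $a^2<1-4^{-b}$, the codebook meets this cap with probability tending to one. Hence $\liminf_d\kappa^2\ge1-4^{-b}$. ∎

### A.2 Proof of Theorems 2 and 3

The proof uses one known representation and three further lemmas. Below, $N$ and $N'$ are standard Gaussian vectors independent of each other and of everything else.

**Lemma 1** ([13, equations (10) and (12), Proposition 1]). *Let $\xi$ be centered, with finite second moment and finite $\mathrm{KL}(\xi\|\gamma)$. It can be realized as $\xi=\int_0^1\Gamma_\tau\,dW_\tau$, where $W$ is a Brownian motion with filtration $(\mathcal F_\tau)$, the matrix $\Gamma_\tau$ equals $\operatorname{Cov}(\xi\mid\mathcal F_\tau)/(1-\tau)$, and*
$$\mathrm{KL}(\xi\|\gamma)=\frac12\int_0^1\frac{\mathbb E\|\Gamma_\tau-I\|^2}{1-\tau}\,d\tau .$$

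For a random vector $X$ and $x\in(0,1]$, define
$$F_x(X)=\mathrm{KL}\big(\sqrt x\,X+\sqrt{1-x}\,N'\ \big\|\ \gamma\big).$$
The next lemma replaces a conditionally centered error by a Gaussian one. It requires no independence between the error and the state.

**Lemma 2.** *Let $U$ take finitely many values. Let $\xi$ have all moments finite, with $\mathbb E[\xi\mid U]=0$ and $K=\mathbb E\,\mathrm{KL}(P_{\xi|U}\|\gamma)<\infty$. Let $0\prec Q\preceq qI$. For $x,\lambda\in(0,1)$, put $\varphi(\lambda)=-\lambda^{-1}\ln(1-\lambda)-1$. Then*
$$F_{xe^{-q\varphi(\lambda)}}(U+Q^{1/2}N)\le F_x(U+Q^{1/2}\xi)+\frac q\lambda\cdot\frac{x^2}{1-x}\,K .$$

*Proof.* Apply Lemma 1 conditionally on $U$, and include $U$ in $\mathcal F_0$. Define
$$\mu_\tau=U+Q^{1/2}\int_0^\tau\Gamma\,dW,\qquad \Phi(\tau,u)=F_u\big(\mu_\tau+\sqrt{1-\tau}\,Q^{1/2}N\big),\qquad 0<u<1 .$$
Thus $\Phi(\tau,u)$ is the divergence from $\gamma$ of
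$$Y=\sqrt u\,\mu_\tau+\Sigma^{1/2}N,\qquad \Sigma=(1-u)I+u(1-\tau)Q\succeq(1-u)I .$$
Let $p$ be the Lebesgue density of $Y$, and let $f$ be its density relative to $\gamma$. Put
$$J=\mathbb E|\nabla\ln f(Y)|^2,\qquad A=-\mathbb E[\nabla^2\ln f(Y)\mid\mathcal F_\tau],\qquad G=\Gamma_\tau-I .$$

*Regularity.* All moments of $\mu_\tau$ are bounded on $[0,1]$. The process $\Gamma_\tau$ is continuous on $[0,1)$, with locally bounded moments of all orders. Hence $p$ and the derivatives used below decay faster than any power of $|y|$, locally uniformly in the parameters.

Jensen's inequality gives $|\ln p(y)|\le C(1+|y|^2)$. The first two derivatives of $\ln p$ are controlled by the posterior mean of $|\Sigma^{-1/2}(y-\sqrt u\mu_\tau)|^2$. This is at most its prior mean, because the likelihood decreases in that quantity. These derivatives therefore grow at most polynomially. We may thus differentiate under the integral and integrate by parts, and $\Phi$ is continuous up to $\tau=1$.

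*Derivatives.* De Bruijn's identity gives $\partial_u\Phi=J/(2u)$. Write $p(y)=\mathbb E\,\phi_\Sigma(y-\sqrt u\mu_\tau)$, where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Itô's formula gives
$$\partial_\tau p(y)=\frac u2\,\mathbb E\operatorname{tr}\big[Q^{1/2}(\Gamma_\tau^2-I)Q^{1/2}\,\nabla^2\phi_\Sigma(y-\sqrt u\mu_\tau)\big].$$
Multiplying by $\ln f$ and integrating by parts twice, we obtain
$$\partial_\tau\Phi=-\frac u2\,\mathbb E\operatorname{tr}\big[Q^{1/2}(2G+G^2)Q^{1/2}A\big].\tag{2}$$

*Two bounds on $A$.* The Hessian of a Gaussian mixture satisfies
$$-\nabla^2\ln p(y)=\Sigma^{-1}-u\Sigma^{-1}\operatorname{Cov}(\mu_\tau\mid Y=y)\Sigma^{-1}\preceq\frac{I}{1-u}.$$
So $A\preceq\frac u{1-u}I$. Since $Q^{1/2}G^2Q^{1/2}$ is positive semidefinite, (2) gives
$$\partial_\tau\Phi\ge-\mathbb E\Big[uq\|G\|\|A\|+\frac{qu^2}{2(1-u)}\|G\|^2\Big].\tag{3}$$
Next, Gaussian integration by parts gives $\mathbb E[\nabla\ln f(Y)N^\top\mid\mathcal F_\tau]=-A\Sigma^{1/2}$. The coordinates of $N$ are conditionally orthonormal, so Bessel's inequality yields
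$$J\ge\mathbb E\|A\Sigma^{1/2}\|^2\ge(1-u)\,\mathbb E\|A\|^2.\tag{4}$$

*Integration.* Choose the increasing path $u(\tau)$ with
$$u(1)=x,\qquad \frac{u'}u=\ell(\tau):=\frac{q\lambda(1-\tau)}{1-\lambda(1-\tau)}.$$
Then $u(0)=xe^{-q\varphi(\lambda)}$. By (3) and (4),
$$\begin{aligned}
\frac d{d\tau}\Phi(\tau,u(\tau))&\ge\mathbb E\Big[\frac{\ell(1-u)}2\|A\|^2-uq\|G\|\|A\|-\frac{qu^2}{2(1-u)}\|G\|^2\Big]\\
&\ge-\frac{u^2}{2(1-u)}\Big(q+\frac{q^2}\ell\Big)\mathbb E\|G\|^2\\
&\ge-\frac q\lambda\cdot\frac{x^2}{1-x}\cdot\frac{\mathbb E\|G\|^2}{2(1-\tau)} .
\end{aligned}$$
The second line minimizes over $\|A\|$. The third uses $u\le x$ and $q+q^2/\ell=q/(\lambda(1-\tau))$. Integrating over $[0,1]$ and applying Lemma 1 completes the proof. ∎

**Lemma 3.** *Let $z\ge2$ and $0\prec Q\preceq(\alpha/z)I$. For $t=1,\dots,T$, let $(U_t,\xi_t)$ satisfy the hypotheses of Lemma 2, with divergence $K_t$, and put $B_t=U_t+Q^{1/2}\xi_t$. Suppose that, with indices modulo $T$,*
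$$B_{t+1}\overset d=\beta U_t+(\varepsilon I+\beta^2Q)^{1/2}N.\tag{5}$$
*Then*
$$\sum_t\mathrm{KL}(B_t\|\gamma)\le\frac\Lambda{\psi(z)}\sum_tK_t .$$

*Proof.* Take $q=\alpha/z$ and $\lambda=z/(1+z)$, and define
$$a=\alpha-q\varphi(\lambda)=\frac q\lambda\psi(z),\qquad\rho=e^{-a}.$$
The ratio
$$\frac a\alpha=\frac{(1+z)\psi(z)}{z^2}=\int_0^1\frac{(1+z)v}{1+zv}\,dv$$
increases with $z$ and exceeds $2/3$ at $z=2$. Hence $e^{-3a/2}\le\beta^2$.

By (5), $F_x(B_{t+1})=F_{\beta^2x}(U_t+Q^{1/2}N)$ for every $x\in(0,1]$. Also $\beta^2\rho^{j-1}=\rho^je^{-q\varphi(\lambda)}$. For each $j\ge1$, Lemma 2 therefore gives
$$F_{\rho^{j-1}}(B_{t+1})\le F_{\rho^j}(B_t)+\frac a{\psi(z)}\cdot\frac{\rho^{2j}}{1-\rho^j}K_t .$$
Sum over $t$ and telescope in $j$. The remainder vanishes, because convexity of divergence gives $F_x(B_t)\le\mathbb E\,\mathrm{KL}(N(\sqrt xB_t,(1-x)I)\|\gamma)=O(x)$. Finally,
$$a\sum_{j\ge1}\frac{\rho^{2j}}{1-\rho^j}=\sum_{k\ge2}\frac a{e^{ak}-1}\le\int_{3/2}^\infty\frac{a\,dv}{e^{av}-1}=\ln\frac1{1-e^{-3a/2}}\le\Lambda ,$$
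where the first inequality uses convexity of the integrand. ∎

**Lemma 4.** *Assume Gaussian noise. Choose any $b_1,\dots,b_d\ge b_0$ and write $D_i=D(b_i)$. Every $b$-bit code satisfies*
$$bd\ge\sum_i\left[b_i+\frac{D_i-\delta_i(T)-1/(\varepsilon T)}{2\ln2\cdot D_i(1-\beta^2D_i)}\right].$$

*Proof.* The claim is affine in the errors, so we may condition on $\omega$ and the signal. The code is then deterministic, and we subtract the known contribution of the signal from $m_t$ and $\hat m_t$.

Put $q_i=4^{-b_i}$, $Q=\operatorname{diag}(q_i)$ and $\nu_i=\varepsilon+\beta^2q_i$. Rescaling a coordinate does not change its relative error. We may therefore take the target to be
$$S_t=\beta S_{t-1}+X_t,\qquad S_0=0,\qquad X_t\sim N(0,\operatorname{diag}(\nu_i))\ \text{i.i.d.}$$
Define $U_t=\mathbb E[S_t\mid\bar s_t]$ for $0<t<T$, and $U_0=U_T=0$. For $1\le t\le T$, let
$$B_t=\beta U_{t-1}+X_t=\mathbb E[S_t\mid\bar s_{t-1},X_t],\qquad\xi_t=Q^{-1/2}(B_t-U_t).$$

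We check the hypotheses of Lemma 3.

- For $t<T$, the state $\bar s_t$ is a function of $(\bar s_{t-1},X_t)$. The tower property gives $\mathbb E[B_t\mid U_t]=U_t$. This also holds for $t=T$, since $\mathbb EB_T=0$.
- Given a value of $U_t$ with positive probability, the density of $B_t$ is bounded by a constant times a finite Gaussian mixture density. Thus $K_t$ and all moments are finite.
- Relation (5) holds cyclically, because $U_T=U_0$.
- We have $Q\preceq(\alpha/z_0)I$, because $b_i\ge b_0$.

Since $\psi(z_0)\ge\Lambda$, Lemma 3 gives
$$\sum_t\mathrm{KL}(B_t\|\gamma)\le\sum_tK_t.\tag{6}$$

The vector $U_t$ takes at most $2^{bd}$ values. Writing $h$ for differential entropy,
$$\begin{aligned}
bd\ln2\ge I(U_t;B_t)&=h(B_t)-h(B_t\mid U_t)\\
&=\frac12\sum_i\ln\frac1{q_i}+\frac{\mathbb E|B_t|^2-\mathbb E|\xi_t|^2}2+K_t-\mathrm{KL}(B_t\|\gamma).
\end{aligned}$$
Let $u_i=\frac1T\sum_t\mathbb EU_{t,i}^2$. The time average of $\mathbb EB_{t,i}^2$ is $\beta^2u_i+\nu_i$. By orthogonality, that of $\mathbb E\xi_{t,i}^2$ is $(\nu_i-\varepsilon u_i)/q_i$. Averaging over $t$ and using (6),
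$$bd\ln2\ge\sum_i\Big[b_i\ln2+\frac{\nu_i}{2q_i}(u_i-1+q_i)\Big].\tag{7}$$

The conditional mean is the best decoder, and $\mathbb ES_{t,i}^2=(1-\beta^{2t})\nu_i/\varepsilon$. Dropping the error at time $T$, we get
$$\delta_i(T)\ge1-\frac{\varepsilon u_i}{\nu_i}-\frac1{\varepsilon T}.$$
Since $D_i=q_i/\nu_i=1-\varepsilon(1-q_i)/\nu_i$, this reads
$$u_i-1+q_i\ge\frac{\nu_i}\varepsilon\Big(D_i-\delta_i(T)-\frac1{\varepsilon T}\Big).$$
Substitute into (7) and use $\varepsilon q_i/\nu_i^2=D_i(1-\beta^2D_i)$. ∎

*Proof of Theorems 2 and 3.* In Theorem 3 we have $\sum_ib_i=bd$, and the weights $1/(D_i(1-\beta^2D_i))$ are proportional to $V_i$. Lemma 4 then gives the claim. Taking all $b_i=b$ gives the lower bound in Theorem 2.

For the matching upper bound with $b>0$, apply Theorem 1 to i.i.d. Gaussian gradients with variance $\sigma^2=(d^2+2d)^{-1/2}$ per coordinate. Then $\mathbb E|g_t|^4=1$ and $\sum_iV_i\to(1-\beta)/(1+\beta)$, so the additive error is negligible as $d\to\infty$. For $b=0$, output zero. ∎

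### A.3 Proof of Theorem 4

**(a)** The function $1-D(b)$ vanishes at zero and is bounded. It is strictly convex while $\varepsilon4^b<\beta^2$, and strictly concave afterward. When $\beta^2>1/2$, the ratio $(1-D(b))/b$ therefore increases strictly up to a unique maximizer $b_c$, which lies beyond the inflection point. Taking $b'=b_c$ in (1) proves $D^*(b)<D(b)$ for $0<b<b_c$. By Theorem 2, $b_c\le b_0$.

The first-order condition for $L=4^{b_c}$ is $\ln L=(\beta^2+\varepsilon L)(1-1/L)$. With $y=\varepsilon L>\beta^2$, this gives $y-\ln y=\Lambda+O(1)$. Hence $y=\Lambda+\ln\Lambda+O(1)$. We also have $z_0=\Lambda+\ln\Lambda+o(1)$ and $\varepsilon/\alpha=1+O(\varepsilon)$. It follows that $4^{b_0-b_c}=1+O(1/\Lambda)$.

**(b)** The upper bound is (1) with $b'=b_0$. The lower bound is trivial if $b_0\le1$, so assume $b_0>1$. Put $L=4^{b_0}$ and $D_0=D(b_0)$. Lemma 4, with all $b_i=b_0$ and $T\to\infty$, gives
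$$b^*(\delta)\ge b_0-\frac{\delta-D_0}{2\ln2\cdot D_0(1-\beta^2D_0)} .$$
The upper and lower bounds are affine in $\delta$ and agree at $D_0$. Their gap is largest at $\delta=1$, where it equals $E/(2\ln2)$ with
$$E=(\beta^2+\varepsilon L)(1-1/L)-\ln L\le\varepsilon L-\ln(\varepsilon L)-\Lambda+1-2\varepsilon .$$

If $z_0=2$, then $b_0>1$ would force $\alpha<1/2$. This gives $\Lambda>0.93>\psi(2)$, a contradiction. So $z_0>2$ and $\psi(z_0)=\Lambda$, which means $\varepsilon=(1+z_0)e^{-z_0}$.

Since $\beta^2\le\varepsilon/\alpha\le1$, we have $1\le\varepsilon L\le z_0$. The function $y-\ln y$ increases on $[1,\infty)$, so
$$E\le\ln(1+1/z_0)+1-2\varepsilon .$$
If $z_0\ge3$, this is at most $4/3$. If $2<z_0<3$, then $\varepsilon>4e^{-3}$, and it is again at most $4/3$. As $4/3<2\ln2$, the gap is less than one bit.

Finally, $b_0=\frac12\log_2(n\ln n)+o(1)$ and $D_0=O(1/\Lambda)$. Thus $b_0/(1-D_0)=b_0+O(1)$, which gives the asymptotic formula. ∎
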